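# Optimal Spectral Ranking with Scarce Data

Claude

*Autonomous unpublished manuscript*

## Abstract

RankCentrality estimates Bradley–Terry–Luce scores by the stationary distribution of a random walk that moves from losers to winners. Varma, Jain and Gilbert (2020) regularized this walk so that it returns an answer from very few comparisons. For $n$ items, uniformly sampled pairs and largest score ratio $b$, their guarantee of relative $\ell_2$ error $\varepsilon$ requires order $b^3\varepsilon^{-2}n\log n$ comparisons. We show that the same estimator, with no tuning, needs only order $\min\{b,n\}\,\varepsilon^{-2}n$, and that no estimator can do with fewer. The guarantee applies below the connectivity threshold of the comparison graph, and it stays finite as $b\to\infty$. It extends to every sampling distribution with connected support. Our main bound is in mean square. A median of independent runs gives failure probability $\delta$ at the cost of a factor $\log(2/\delta)$.

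## 1 Introduction

Suppose that a contest has many thousands of entries and that the organizers can afford a fixed number of head-to-head votes per entry. If the pairs are drawn at random, some entries will never lose and a few will never be shown. Little can be learned about those entries, but the score vector as a whole may still be estimated well. This paper determines how many comparisons that takes, and shows that a simple spectral method needs no more.

We work in the Bradley–Terry–Luce (BTL) model. Item $i\in[n]$ has a score $w_i>0$, with $\sum_i w_i=1$, and $j$ beats $i$ with probability
$$P_{ij}=\frac{w_j}{w_i+w_j}.$$
Write $b=\max_{i,j}w_i/w_j$. We observe $m$ comparisons, on pairs drawn independently from an unknown distribution $\mu$.

An undefeated item is an absorbing state for RankCentrality. Varma, Jain and Gilbert (2020) removed this problem by letting the walk jump to a uniformly random item with probability $\lambda$. Their theorems, however, begin at order $b^3n\log n$ comparisons. They leave open whether the regularized walk is accurate in the scarce regime for which it was designed.

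We prove two results.

1. The $\lambda$-regularized estimator with $\lambda=4/m$ has relative root mean squared error at most $\varepsilon$ once $m$ is a constant multiple of $\varepsilon^{-2}\min\{b/\alpha,\,1/\mu_{\min}\}$ (Theorem 1). Here $\alpha$ is the algebraic connectivity of $\mu$ and $\mu_{\min}$ is the smallest pair probability. For uniform $\mu$ this is $O(\min\{b,n\}\varepsilon^{-2}n)$.
2. No estimator improves this by more than a constant factor. The lower bound holds for uniform $\mu$, and for some $\mu$ at every positive value of $\alpha$ or $\mu_{\min}$ (Theorem 3).

## 2 Related Works

RankCentrality is due to Negahban, Oh and Shah (2017), and our sampling scheme to Rajkumar and Agarwal (2014). Agarwal, Patil and Agarwal (2018) analyze an accelerated variant. For bounded $b$, Chen, Fan, Ma and Wang (2019) remove the logarithm from the $\ell_2$ error on Erdős–Rényi graphs, but they still need order $n\log n$ edges.

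Recent work treats irregular designs in the entrywise norm (Lee, Makur and Singh, 2026; Han, Luo and Xu, 2026; Yang and Ma, 2026). Yang and Ma are closest to us. Let $\lambda_{\mathcal D}$ be the algebraic connectivity of the observed comparison multigraph. When $\lambda_{\mathcal D}\gtrsim b^2\log n$, they bound the log-score error of RankCentrality and of the maximum likelihood estimator (MLE) by $O(b\log^{3/2}n/\sqrt{\lambda_{\mathcal D}})$. Their bound, like ours, needs no upper bound on the sampling rates.

The table gives the number of comparisons needed for relative $\ell_2$ error $\varepsilon$ at constant confidence, under uniform or Erdős–Rényi sampling.

| Result | Order of the number of comparisons |
|---|---|
| Negahban, Oh and Shah (2017) | $b^5\varepsilon^{-2}n\log n$ |
| Chen et al. (2019), for bounded $b$ | $n\log n+\varepsilon^{-2}n$ |
| Varma, Jain and Gilbert (2020) | $b^3\varepsilon^{-2}n\log n$ |
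| Yang and Ma (2026), via the entrywise bound | $b^2\varepsilon^{-2}n\log^3 n$ |
| This paper, upper and lower bound | $\min\{b,n\}\,\varepsilon^{-2}n$ |

The earlier results hold with high probability, and entrywise bounds control a stronger loss than ours. No entrywise bound can reach $m=O(n)$, since some items are then never compared.

Among other estimators, the constrained MLE has optimal $\ell_2$ error for the log-scores on well-connected designs, up to factors depending on $b$ (Hajek, Oh and Xu, 2014; Shah et al., 2016). Hendrickx, Olshevsky and Saligrama (2019, 2020) obtain rates in terms of effective resistance when every edge of a fixed graph is compared many times. Chierichetti et al. (2026) learn choice probabilities with no dependence on $b$, using $n^2\operatorname{polylog}(n)$ non-adaptive queries at fixed accuracy.

The regularized estimator is a PageRank vector of a random directed multigraph. For other random graph models, Avrachenkov, Kadavankandy and Litvak (2018) study mean-field approximations of PageRank, and Lee and Olvera-Cravioto (2020) study sparse limits.

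Our proofs use several classical tools: the Poisson identity of Chen (1975), the isometry for the Kabanov–Skorokhod integral (see Last, 2016), Doeblin's minorization, and Assouad's method (see Tsybakov, 2009).

## 3 Spectral Methods

Let $n\ge2$. Let $\mu_{ij}=\mu_{ji}$ be the probability of drawing the pair $\{i,j\}$, with extreme values $\mu_{\min}$ and $\mu_{\max}$. Norms without a subscript are Euclidean.

**Problem.** From $m$ independent comparisons, find $\hat w$ with $\|\hat w-w\|\le\varepsilon\|w\|$.

Let $C_{ij}$ count the comparisons in which $j$ beat $i$. Define row-stochastic matrices $Q$ and $\hat Q$ by their off-diagonal entries
$$Q_{ij}=\mu_{ij}P_{ij},\qquad \hat Q_{ij}=C_{ij}/m .$$
Then $\mathbb E\hat Q=Q$. Also $w_iQ_{ij}=w_jQ_{ji}$, so $w$ is stationary for $Q$. RankCentrality returns the stationary distribution of $\hat Q$. For $\lambda\in(0,1)$, *$\lambda$-regularized RankCentrality* returns the unique stationary distribution $\hat w_\lambda$ of
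$$(1-\lambda)\hat Q+\frac{\lambda}{n}\mathbf 1\mathbf 1^T .$$

Theorems 1 and 2 of Varma, Jain and Gilbert (2020) bound the relative error, with probability $1-\delta$, by a constant times
$$\sqrt{\frac{b^3(\mu_{\max}+n\mu_{\max}^2)}{n\mu_{\min}^2\,m}\log\frac{2n}{\delta}}\;+\;\frac{\lambda\, b^{3/2}}{n\mu_{\min}},\tag{1}$$
provided this quantity is small. Their Theorem 1 is the case $\lambda=0$, and it assumes that $\hat Q$ is ergodic.

Our bounds use two parameters:
$$\alpha=\min_{f\perp\mathbf 1,\ \|f\|=1}\ \sum_{i<j}\mu_{ij}(f_i-f_j)^2,\qquad \kappa=\min\Big\{\frac b\alpha,\ \frac1{\mu_{\min}}\Big\}.$$
We assume only that the support of $\mu$ is connected, that is, $\alpha>0$. We allow $\mu_{\min}=0$. The Laplacian of $\mu$ has trace $2$ and dominates $\mu_{\min}$ times that of the complete graph. Hence $n\mu_{\min}\le\alpha\le2/(n-1)$, and
$$\frac{n-1}{2}\le\kappa\le\frac{\min\{b,n\}}{n\mu_{\min}}.\tag{2}$$
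For uniform $\mu$, $\kappa=\min\{b,n\}(n-1)/2$.

## 4 Optimality of Regularized RankCentrality

### 4.1 Mean Squared Error

**Theorem 1.** *There is an absolute constant $A_1$ such that, for all $w$ and $\mu$, if $4/m\le\lambda\le1/(600\kappa)$ then*
$$\left(\mathbb E\,\frac{\|\hat w_\lambda-w\|^2}{\|w\|^2}\right)^{1/2}\le A_1\left(\sqrt{\frac{\kappa}{m}}+\lambda\kappa\right).$$
*In particular, for $\lambda=4/m$ and $m\ge2400\kappa$, the left side is at most $2A_1\sqrt{\kappa/m}$.*

By (2), this improves both terms of (1). The factors $b^3$ and $b^{3/2}$ become $\min\{b,n\}$, and the factors $\log n$ and $\mu_{\max}/\mu_{\min}$ disappear. The choice $\lambda=4/m$ requires no knowledge of $b$, $\mu$ or $\varepsilon$. We have not optimized the constants.

For uniform $\mu$ and fixed $b$ and $\varepsilon$, the theorem needs $m=O(n)$. At that sample size a constant fraction of the items is never compared, so $\hat Q$ is reducible with probability tending to one.

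*Outline of the proof.* The complete proof is in Appendices A and B. A bound on the operator norm $\|\hat Q-Q\|$ pays for the worst row of $\hat Q$, so we avoid that norm. We instead delete one comparison at a time. This gives an exact equation for $\hat w_\lambda$ with a centered noise term and a nonnegative correction (Lemma 5).

The noise involves $\hat w_\lambda$ itself. Lemma 6 shows that this dependence costs only a factor of three in variance. Because the correction has a sign, the second moments of $\hat w_\lambda$ then satisfy a closed system of linear inequalities. We solve the system and bound the correction in terms of $\mu_{\min}$ (Proposition 7), and again in terms of $b/\alpha$ (Proposition 11).

### 4.2 High Confidence

Markov's inequality turns Theorem 1 into a guarantee at any constant confidence. For small $\delta$ we use the median selection of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016).

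**Algorithm 1** (Median of regularized RankCentrality).

1. Form $\ell=\lceil8\log(1/\delta)\rceil$ disjoint blocks of $m_0=\lfloor m/\ell\rfloor$ comparisons.
2. Run regularized RankCentrality on each block with $\lambda=4/m_0$.
3. For each output, find the smallest closed ball centered at it that contains more than half of the outputs. Return an output whose ball is smallest.

**Corollary 2.** *There is an absolute constant $A_2$ such that, for $\varepsilon,\delta\in(0,1)$ and*
$$m\ge A_2\,\kappa\,\varepsilon^{-2}\log(2/\delta),$$
*the output of Algorithm 1 satisfies $\|\hat w-w\|\le\varepsilon\|w\|$ with probability at least $1-\delta$.*

*Proof.* Call an output good if it is within $\eta=\varepsilon\|w\|/3$ of $w$. For large $A_2$, Theorem 1 and Markov's inequality show that each output is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-\ell/8}\ge1-\delta$.

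On that event, the ball of every good output has radius at most $2\eta$. The selected ball therefore has radius at most $2\eta$, and it contains a good output. Its center is within $3\eta$ of $w$. ∎

### 4.3 A Matching Lower Bound

**Theorem 3.** *There is an absolute constant $A_3>0$ with the following property. Let $n\ge4$, $b\ge2$, $0<\varepsilon\le1/18$ and $0<\delta\le1/3$. Suppose that $\mu_{ij}\le\mu_0$ for every pair other than $\{n-1,n\}$. Suppose that an estimator has relative error at most $\varepsilon$ with probability at least $1-\delta$, for every $w$ with score ratio at most $b$. Then*
$$m\ge A_3\,\frac{\min\{b,n\}}{n\mu_0\,\varepsilon^2}.$$
*If $b\ge\sqrt n$, the right side may be multiplied by $\log(1/\delta)$.*

The proof is in Appendix C. To compare with Theorem 1, take any $0<\mu_0\le\binom n2^{-1}$. Give mass $\mu_0$ to each pair other than $\{n-1,n\}$, and give that pair the remainder. Then $\mu_{\min}=\mu_0$ and $\alpha=n\mu_0$, so the lower bound is $A_3\kappa/\varepsilon^2$.

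In particular, the minimax sample complexity under uniform sampling, at constant confidence, is
$$\Theta\big(\min\{b,n\}\,n/\varepsilon^2\big).$$
For $b\ge\sqrt n$, Corollary 2 is optimal in $\delta$ as well.

## 5 Conclusion

Regularized RankCentrality with $\lambda=4/m$ attains the minimax sample complexity simultaneously in $n$, $b$, $\varepsilon$ and $\mu_{\min}$, even when the comparison graph is disconnected. Two questions about confidence remain. Our exponential tail bound is for the median of several runs, and we have not proved one for a single run. We also have not determined the optimal dependence on $\delta$ when $b<\sqrt n$.

# Appendices

A vector is a row when it stands to the left of a matrix and a column when it stands to the right. Inequalities, squares and absolute values of vectors are entrywise, as are inequalities between matrices. The sum $\sum_{ij}$ runs over ordered pairs $i\ne j$. A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums.

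| Symbol | Definition |
|---|---|
| $\rho,\ r$ | $\rho=m\lambda/(1-\lambda)\ge4$ and $r=\rho-2$, so that $r\ge2$ and $\rho/r\le2$ |
| $u$ | the uniform vector $\mathbf 1/n$ |
| $d_{ij}$ | $e_j-e_i$ |
| $\hat L$ | the generator $\sum_{ij}C_{ij}e_id_{ij}^T$ |
| $G$ | $(\rho I-\hat L)^{-1}$ |
| $x$ | $\sigma G$, for a deterministic source vector $\sigma\ge0$ |
| $F^{\pm ij}$ | the function $F$ of the counts, evaluated with $C_{ij}$ replaced by $C_{ij}\pm1$ |
| $\Vert Z\Vert_{L^2}$ | $(\mathbb E\Vert Z\Vert^2)^{1/2}$ |

Since $\hat L=m(\hat Q-I)$, the stationarity equation is $\hat w_\lambda(\rho I-\hat L)=\rho u$. Thus $x=\hat w_\lambda$ when $\sigma=\rho u$. We keep $\rho$ fixed whenever we change the counts.

## A Adding and Removing One Comparison

**Lemma 4.** *Let $\Lambda$ be a generator, $s>0$ and $R=(sI-\Lambda)^{-1}$.*

*(a) We have $R\ge0$, $\ sR\mathbf 1=\mathbf 1$, $\ R_{ji}\le R_{ii}\le1/s$, and $R_{li}R_{ik}\le R_{ii}R_{lk}$.*

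*(b) For each $i$, $\ \sum_{j\ne i}\Lambda_{ij}(R_{ii}-R_{ji})\le1$.*

*(c) Let $y=\sigma R$ with $\sigma\ge0$. If $\phi\ge0$ and $(sI-\Lambda)\phi\le e_k$, then*
$$\sum_{ij}y_i\Lambda_{ij}(\phi_j-\phi_i)^2\le2y_k\phi_k .$$

*Proof.* Run the continuous-time chain with generator $\Lambda$ from $l$, and kill it at rate $s$. Then $R_{lk}$ is the expected time it spends at $k$. By the strong Markov property, $R_{li}/R_{ii}$ is the probability that it visits $i$, and $R_{lk}\ge(R_{li}/R_{ii})R_{ik}$. This proves (a).

The $(i,i)$ entry of $(sI-\Lambda)R=I$ shows that the sum in (b) equals $1-sR_{ii}$.

The sum in (c) equals $\langle y\Lambda,\phi^2\rangle-2\sum_iy_i\phi_i(\Lambda\phi)_i$. Since $y\Lambda\le sy$ and $\Lambda\phi\ge s\phi-e_k$, it is at most $2y_k\phi_k-s\langle y,\phi^2\rangle$. ∎

**Lemma 5.** *The following hold for every array of counts.*

*(a) We have $x^{+ij}-x=x_i\,d_{ij}G^{+ij}=x_i^{+ij}d_{ij}G$, and $0\le x_i-x_i^{+ij}\le x_iG_{ii}$.*

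*(b) If $C_{ij}\ge1$, then $x-x^{-ij}=x_i^{-ij}d_{ij}G$ and $x^{-ij}\le2x$.*

*(c) Put $J_{ij}=C_{ij}(x_i^{-ij}-x_i)$ and $S=2x+\sum_{ij}J_{ij}d_{ij}$, where terms with $C_{ij}=0$ are zero. Then $J_{ij}\ge0$, $\ \sum_jJ_{ij}\le2x_i$, $\ S\ge0$, $\ \|S\|_1=2\|x\|_1$, and*
$$\sum_{ij}C_{ij}x_i^{-ij}d_{ij}=rx-\sigma+S.\tag{3}$$

*Proof.* One more comparison adds $e_id_{ij}^T$ to $\hat L$. The equalities in (a) and (b) are therefore the resolvent identity.

Coordinate $i$ in (a) reads $x_i-x_i^{+ij}=x_i^{+ij}(G_{ii}-G_{ji})$. This is nonnegative, and hence at most $x_iG_{ii}$.

Coordinate $i$ in (b) reads
$$x_i^{-ij}-x_i=x_i^{-ij}(G_{ii}-G_{ji})\in[0,\ x_i^{-ij}/\rho].\tag{4}$$
Thus $x_i^{-ij}\le2x_i$. Lemma 4(a) gives $x_iG_{ik}\le G_{ii}x_k$. So for every $k$,
$$x_k^{-ij}\le x_k+2x_iG_{ik}\le(1+2/\rho)x_k\le2x_k .$$

By (4) and Lemma 4(b), $J_{ij}\ge0$ and $\sum_jJ_{ij}\le2x_i$. Hence $S_i=2x_i-\sum_jJ_{ij}+\sum_jJ_{ji}\ge0$, and these entries sum to $2\|x\|_1$. Finally, the left side of (3) is $x\hat L+S-2x$, and $x\hat L=\rho x-\sigma$. ∎

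From here until Section B.3 we use the *Poisson model*, in which the number of comparisons is Poisson with mean $m'$. The counts $C_{ij}$ are then independent Poisson variables with means $a_{ij}=m'\mu_{ij}P_{ij}$. Pairs with $a_{ij}=0$ are omitted from sums. Define
$$L=\mathbb E\hat L,\qquad \bar G=(rI-L)^{-1},\qquad N=\sum_{ij}\big(C_{ij}x_i^{-ij}-a_{ij}x_i\big)d_{ij}.$$
We have $wL=0$, $w\bar G=w/r$ and $N\perp\mathbf 1$. By (3), $N=x(rI-L)-\sigma+S$. Therefore
$$x=(\sigma+N-S)\bar G,\qquad\text{and in particular}\qquad 0\le x\le(\sigma+N)\bar G.\tag{5}$$

**Lemma 6** (Variance of the noise). *For every deterministic $\phi\in\mathbb R^n$,*
$$\mathbb E\langle N,\phi\rangle^2\le3\sum_{ij}a_{ij}(\phi_j-\phi_i)^2\,\mathbb Ex_i^2 .$$

*Proof.* Write $p=(i,j)$ and $p'=(i',j')$ for ordered pairs. Put $\psi_p=\phi_j-\phi_i$ and $U_p=x_i\psi_p$. For a function $F$ of the counts, let
$$D_pF=F^{+p}-F,\qquad I_pF=C_pF^{-p}-a_pF .$$
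Then $Z:=\langle N,\phi\rangle=\sum_pI_pU_p$. All expectations below exist because $x$ and $G$ are bounded.

The Poisson identity $\mathbb E[C_pF]=a_p\mathbb E[F^{+p}]$ gives $\mathbb E[(I_pF)F']=a_p\mathbb E[F\,D_pF']$. Direct substitution gives $D_pZ=U_p+\sum_{p'}I_{p'}D_pU_{p'}$. Together these yield the Kabanov–Skorokhod isometry
$$\mathbb EZ^2=\sum_pa_p\mathbb EU_p^2+\sum_{p,p'}a_pa_{p'}\,\mathbb E[D_{p'}U_p\cdot D_pU_{p'}].\tag{6}$$

We bound the double sum. By Lemma 5(a), $D_{p'}x_i=x_{i'}g_{p'i}$, where $g_{p'i}=(d_{p'}G^{+p'})_i$. Hence
$$D_{p'}U_p\cdot D_pU_{p'}=x_ix_{i'}(\psi_pg_{p'i})(\psi_{p'}g_{pi'})\le\tfrac12x_ix_{i'}\big(\psi_p^2g_{p'i}^2+\psi_{p'}^2g_{pi'}^2\big).$$
By symmetry, the double sum in (6) is at most
$$\sum_pa_p\psi_p^2\sum_{p'}a_{p'}\mathbb E[x_ix_{i'}g_{p'i}^2].$$
To the inner sum apply the Poisson identity, then Lemma 5(b), then Lemma 4(c) with the vector $Ge_i$:
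$$\begin{aligned}
\sum_{p'}a_{p'}\mathbb E[x_ix_{i'}g_{p'i}^2]&=\mathbb E\sum_{p'}C_{p'}\,x_i^{-p'}x_{i'}^{-p'}(G_{j'i}-G_{i'i})^2\\
&\le4\,\mathbb E\Big[x_i\sum_{p'}C_{p'}x_{i'}(G_{j'i}-G_{i'i})^2\Big]\\
&\le8\,\mathbb E[x_i^2G_{ii}]\le2\,\mathbb Ex_i^2 .
\end{aligned}$$
The last step uses $G_{ii}\le1/\rho\le1/4$. So the double sum in (6) is at most twice the single sum. ∎

## B Convergence of $\lambda$-Regularized RankCentrality

### B.1 A Bound Free of the Score Ratio

**Proposition 7.** *In the Poisson model, let $\sigma=\rho u$ and suppose that $t:=m'\mu_{\min}\ge12\rho$. Then*
$$\|x-w\|_{L^2}\le w_{\max}\Big(\frac{17}{\sqrt t}+\frac{4\rho}{t}\Big).$$

*Proof.* Put $g=t/(2w_{\max})\ge24$. Since $a_{ij}\ge gw_j$, the matrix $L_0=L-g(\mathbf 1w^T-I)$ is a generator. Let
$$R=((r+g)I-L_0)^{-1}=(rI-L+g\mathbf 1w^T)^{-1}.$$
This matrix is nonnegative, with row sums $1/(r+g)$. If $z\perp\mathbf 1$, then $zR\perp\mathbf 1$, so $zR(rI-L)=z$. Thus
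$$z\bar G=zR\quad\text{and}\quad\|z\bar G\|_1\le\|z\|_1/g\qquad(z\perp\mathbf 1).\tag{7}$$

Let $y=\rho u\bar G=(\rho/r)w+\rho(u-w)\bar G$. Its entries are positive and sum to $\rho/r\le2$. By (7), each is at most $2w_{\max}+2\rho/g\le3w_{\max}$.

Put $M=\max_i\mathbb Ex_i^2/y_i<\infty$. The vector $\phi=Re_k$ satisfies $0\le\phi\le\mathbf 1/g$ and
$$(rI-L)\phi=e_k-g\langle w,\phi\rangle\mathbf 1\le e_k .$$
By (7), Lemma 6 and Lemma 4(c),
$$\mathbb E(N\bar G)_k^2=\mathbb E\langle N,\phi\rangle^2\le3M\sum_{ij}y_ia_{ij}(\phi_j-\phi_i)^2\le6My_k/g .$$
Now (5) gives $\mathbb Ex_k^2\le2y_k^2+12My_k/g$. Hence $M\le6w_{\max}+M/2$, that is, $M\le12w_{\max}$. Summing the last display over $k$ gives
$$\mathbb E\|N\bar G\|^2\le144\,w_{\max}/g=288\,w_{\max}^2/t .$$

Finally, (5) gives $x-w=N\bar G+(\rho u-S-rw)\bar G$. The vector $\rho u-S-rw$ is orthogonal to $\mathbf 1$ and has $\ell_1$ norm at most $2\rho$. By (7), its contribution has norm at most $2\rho/g=4\rho w_{\max}/t$. ∎

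### B.2 A Bound in Terms of the Spectral Gap

Put
$$v=w/w_{\max},\qquad V=\operatorname{diag}(v),\qquad c_{ij}=v_ia_{ij},\qquad\gamma=\frac{m'\alpha}{2b}.$$
Since $1/b\le v_i\le1$, we have $c_{ij}=c_{ji}=m'\mu_{ij}v_iv_j/(v_i+v_j)\ge m'\mu_{ij}/(2b)$. Therefore
$$\mathcal E(f):=\tfrac12\sum_{ij}c_{ij}(f_i-f_j)^2=-\langle f,VLf\rangle\ \ge\ \gamma\,\|f-\langle u,f\rangle\mathbf 1\|^2 .\tag{8}$$

For $s>0$ let $K_s=(sV-VL)^{-1}$. This matrix is symmetric and positive definite, and
$$(sI-L)^{-1}=K_sV,\qquad K_sw=\frac{w_{\max}}{s}\mathbf 1 .$$
We write $K=K_r$, so that $\bar G=KV$.

We will control the vector of second moments $\mathbb E(x_i/v_i)^2$. Bounding it by its largest entry would lose powers of $b$. We instead bound it by a constant vector plus the square of a vector of small energy. For $H\ge0$ define
$$\mathcal N(H)=\inf\Big\{\xi\|v\|^2+\|h\|^2+\mathcal E(h)/\gamma\ :\ \xi\ge0,\ h\in\mathbb R^n,\ H\le\xi\mathbf 1+h^2\Big\}.$$
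This functional is finite, monotone and positively homogeneous. It is also subadditive. Indeed, if $h=(f^2+f'^2)^{1/2}$, the triangle inequality in $\mathbb R^2$ gives $\mathcal E(h)\le\mathcal E(f)+\mathcal E(f')$. Since $v\le\mathbf 1$,
$$\sum_kv_k^2H_k\le\mathcal N(H).\tag{9}$$

**Lemma 8.** *For $s>0$ and $z\perp\mathbf 1$,*
$$\mathcal E(K_sz)\le\langle z,K_sz\rangle\le\|z\|^2/\gamma,\tag{10}$$
$$\|z(sI-L)^{-1}\|^2\le\mathcal N\big((K_sz)^2\big)\le\frac6\gamma\langle z,K_sz\rangle\le\frac{6\|z\|^2}{\gamma^2}.\tag{11}$$
*Moreover, $\mathcal E(Ke_k)\le2/\gamma$ and $K_{kk}\le2/\gamma+w_{\max}/2$ for every $k$.*

*Proof.* Write $f=K_sz=f_0+\zeta\mathbf 1$ with $f_0\perp\mathbf 1$. By (8),
$$\mathcal E(f)\le s\langle f,Vf\rangle+\mathcal E(f)=\langle z,f\rangle=\langle z,f_0\rangle\le\|z\|\sqrt{\mathcal E(f)/\gamma}.$$
This proves (10).

Next, $\langle w,f\rangle=\langle K_sw,z\rangle=0$, so $|\zeta|\le\|w\|\|f_0\|$. Also $\|v\|\|w\|=\|w\|^2/w_{\max}\le1$. From $f^2\le2\zeta^2\mathbf 1+2f_0^2$ we get
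$$\mathcal N(f^2)\le4\|f_0\|^2+2\mathcal E(f)/\gamma\le6\mathcal E(f)/\gamma .$$
Together with (9) and (10), this proves (11).

Finally, take $z=e_k-w$, for which $\|z\|^2\le2$. The vectors $Kz$ and $Ke_k$ differ by a constant vector, and $K_{kk}=\langle z,Kz\rangle+w_{\max}/r$. The last two claims now follow from (10). ∎

Define a monotone linear map $T$ on nonnegative vectors by
$$TH=\sum_{ij}c_{ij}H_i\,(Kd_{ij})^2 .$$

**Lemma 9.** *We have $T\mathbf 1\le(4/\gamma)\mathbf 1$, and $\mathcal N(TH)\le(48/\gamma)\,\mathcal N(H)$ for all $H\ge0$.*

*Proof.* The first claim holds because $(T\mathbf 1)_k=2\mathcal E(Ke_k)$.

Put $\theta_{ij}=K_{ii}-K_{ji}=(\bar G_{ii}-\bar G_{ji})/v_i$. By Lemma 4, $\theta_{ij}\ge0$ and $\sum_jc_{ij}\theta_{ij}\le1$. By (10), $\theta_{ij}+\theta_{ji}=\langle d_{ij},Kd_{ij}\rangle\le2/\gamma$. For any $h$ we obtain a weighted form of Foster's bound on sums of effective resistances:
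$$\begin{aligned}
\sum_{ij}c_{ij}h_i^2\langle d_{ij},Kd_{ij}\rangle&=\sum_{ij}c_{ij}\theta_{ij}(h_i^2+h_j^2)\\
&\le\sum_{ij}c_{ij}\theta_{ij}\big(3h_i^2+2(h_i-h_j)^2\big)\le3\|h\|^2+\frac8\gamma\mathcal E(h).
\end{aligned}$$
Subadditivity and (11) now give
$$\mathcal N(T(h^2))\le\frac{48}{\gamma}\big(\|h\|^2+\mathcal E(h)/\gamma\big).$$
Also $\mathcal N(T(\xi\mathbf 1))\le4\xi\|v\|^2/\gamma$. Add the two bounds and take the infimum over all $\xi,h$ with $H\le\xi\mathbf 1+h^2$. ∎

**Lemma 10** (Second moments). *Suppose that $\gamma\ge144\rho$.*

*(a) For every $l$, $\ \|G_{ll}\|_{L^2}\le2v_lK_{ll}$.*

*(b) If $\sigma=\rho u$, then $\|x\|_{L^2}\le6\|w\|$ and $\|N\bar G\|_{L^2}\le72\|w\|/\sqrt\gamma$.*

*Proof.* Note that $\gamma\ge576$. For any source $\sigma$, let $H_i=\mathbb E(x_i/v_i)^2$. Since $a_{ij}v_i^2\le c_{ij}$, Lemma 6 applied to each $Ke_k$ gives $\mathbb E(KN)^2\le3TH$. By (5), $0\le x_k/v_k\le(K\sigma+KN)_k$. Therefore
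$$H\le2(K\sigma)^2+6\,TH .\tag{12}$$

For (a), take $\sigma=e_l$. Then $x_l=G_{ll}$ and $0\le K\sigma\le K_{ll}\mathbf 1$. By (12) and Lemma 9,
$$\max_iH_i\le2K_{ll}^2+(24/\gamma)\max_iH_i .$$
Hence $H_l\le4K_{ll}^2$.

For (b), we have $K\sigma=(\rho/r)w_{\max}\mathbf 1+\rho K(u-w)$ and $\|u-w\|\le\|w\|$. By (11),
$$\mathcal N\big((K\sigma)^2\big)\le(8+12\rho^2/\gamma^2)\|w\|^2\le9\|w\|^2 .$$
Then (12) and Lemma 9 give $\mathcal N(H)\le18\|w\|^2+(288/\gamma)\mathcal N(H)$, so $\mathcal N(H)\le36\|w\|^2$. By (9),
$$\mathbb E\|x\|^2\le36\|w\|^2,\qquad\mathbb E\|N\bar G\|^2\le3\,\mathcal N(TH)\le72^2\|w\|^2/\gamma .\qquad∎$$

**Proposition 11.** *In the Poisson model, let $\sigma=\rho u$ and suppose that $\gamma\ge144\rho$. Then*
$$\|x-w\|_{L^2}\le\|w\|\Big(\frac{425}{\sqrt\gamma}+\frac{15\rho}{\gamma}\Big).$$

*Proof.* Put $Y=(\rho(u-w)+N)\bar G$. By (5), (11) and Lemma 10(b),
$$x-w=Y-(S-2w)\bar G,\qquad\|Y\|_{L^2}\le\Big(\frac{72}{\sqrt\gamma}+\frac{3\rho}\gamma\Big)\|w\|.\tag{13}$$
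It remains to bound the term containing $S$.

*Step 1: pass to a nonnegative vector of small mass.* Let $G^\sharp=((r+\gamma)I-L)^{-1}$ and $B=SG^\sharp$. The resolvent identity $\bar G=G^\sharp+\gamma G^\sharp\bar G$ shows that $0\le G^\sharp\le\bar G$. It also shows that
$$(S-2w)\bar G=z+\gamma z\bar G,\qquad\text{where } z=B-\frac{2w}{r+\gamma}\perp\mathbf 1 .$$
By (11),
$$\|(S-2w)\bar G\|\le(1+\sqrt6)\|z\|\le4\|B\|+8\|w\|/\gamma.\tag{14}$$

*Step 2: reduce to a first moment.* Because $x\ge0$, (5) gives
$$0\le B\le S\bar G=(\rho/r)w+Y-x\le2w+|Y| .$$
Also $\|B\|_1\le2/\gamma$. Hence $B\le2q+|Y|$, where $q$ is the deterministic vector with entries $q_k=\min\{w_k,1/\gamma\}$. It follows that $\|B\|^2\le2\langle B,q\rangle+\|B\|\|Y\|$, and so
$$\|B\|^2\le4\langle B,q\rangle+\|Y\|^2.\tag{15}$$
With $\phi=G^\sharp q$, the definition of $S$ gives
$$\mathbb E\langle B,q\rangle=2\,\mathbb E\langle xG^\sharp,q\rangle+\sum_{ij}(\mathbb EJ_{ij})(\phi_j-\phi_i).\tag{16}$$

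*Step 3: the first term of (16).* By (11), $\|xG^\sharp\|\le(\|w\|+3\|x-w\|)/\gamma$. Lemma 10(b) gives $\mathbb E\|x-w\|\le7\|w\|$, and $\|q\|\le\|w\|$. So the first term is at most $44\|w\|^2/\gamma$.

*Step 4: the second term of (16).* Put $K_*=\max_iK_{ii}$. By the Poisson identity, Lemma 5(a) and Lemma 10(a),
$$0\le\mathbb EJ_{ij}=a_{ij}\,\mathbb E[x_i-x_i^{+ij}]\le a_{ij}\,\mathbb E[x_iG_{ii}]\le2c_{ij}K_*\|x_i\|_{L^2}.$$
Since $\sum_j\mathbb EJ_{ij}\le2\,\mathbb Ex_i$, this implies
$$\sum_{ij}\frac{(\mathbb EJ_{ij})^2}{c_{ij}}\le4K_*\,\mathbb E\|x\|^2\le144K_*\|w\|^2 .$$

The equation defining $\phi$ gives
$$(r+\gamma)\langle\phi,V\phi\rangle+\mathcal E(\phi)=\langle\phi,Vq\rangle\le\gamma\langle\phi,V\phi\rangle+\frac{\langle q,Vq\rangle}{4\gamma}.$$
Using $v_kq_k^2\le w_k^2q_{\max}/w_{\max}$, we obtain
$$\mathcal E(\phi)\le\frac{q_{\max}\|w\|^2}{4\gamma\,w_{\max}} .$$
Now $q_{\max}=\min\{w_{\max},1/\gamma\}$, so Lemma 8 gives $K_*q_{\max}/w_{\max}\le5/(2\gamma)$. By Cauchy–Schwarz, the second term of (16) is at most
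$$\big(144K_*\|w\|^2\cdot2\mathcal E(\phi)\big)^{1/2}\le\sqrt{180}\,\|w\|^2/\gamma\le14\|w\|^2/\gamma .$$

Steps 3 and 4 give $\mathbb E\langle B,q\rangle\le58\|w\|^2/\gamma$. By (15), $\|B\|_{L^2}\le16\|w\|/\sqrt\gamma+\|Y\|_{L^2}$. Substituting into (13) and (14),
$$\|x-w\|_{L^2}\le5\|Y\|_{L^2}+\Big(\frac{64}{\sqrt\gamma}+\frac8\gamma\Big)\|w\|\le\Big(\frac{425}{\sqrt\gamma}+\frac{15\rho}\gamma\Big)\|w\| .\qquad∎$$

### B.3 Proof of Theorem 1

We transfer Propositions 7 and 11 to a sample of exactly $m$ comparisons. Since $\kappa\ge1/2$, the hypotheses on $\lambda$ give $\lambda\le1/300$, $\rho\ge4$ and $m\ge576\rho\kappa\ge64$.

Take $\sigma=\rho u$. Let $\Delta_k$ be the value of $\|x-w\|_{L^2}$ when the counts come from exactly $k$ independent comparisons, with $\rho$ held fixed. For such a sample, Lemma 5(b) and (3) give
$$x-\frac1k\sum_{ij}C_{ij}x^{-ij}=\frac1k(rx-\rho u+S)G .$$
The right side has $\ell_1$ norm at most $(r+\rho+2)/(k\rho)=2/k$. The subtracted vector is the average of the $k$ leave-one-out estimators, and each of these has $L^2$ error $\Delta_{k-1}$. By the triangle inequality,
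$$\Delta_k\le\Delta_{k-1}+2/k.\tag{17}$$

Now use the Poisson model with $m'=m-2\sqrt m\ge m/2$, and let $\Delta$ be its $L^2$ error. If $\kappa=1/\mu_{\min}$, then $t\ge m/(2\kappa)\ge12\rho$ and Proposition 7 applies. If $\kappa=b/\alpha$, then $\gamma\ge m/(4\kappa)\ge144\rho$ and Proposition 11 applies. In both cases, since $w_{\max}\le\|w\|$,
$$\Delta\le\big(850\sqrt{\kappa/m}+60\rho\kappa/m\big)\|w\| .$$

By Chebyshev's inequality, the Poisson sample size lies in $[m-4\sqrt m,\,m]$ with probability at least $3/4$. Some integer $k$ in this interval therefore has $\Delta_k^2\le\frac43\Delta^2$. This $k$ is at least $m/2$, so summing (17) gives
$$\Delta_m\le\sqrt{4/3}\,\Delta+16/\sqrt m .$$
By (2) and $\|w\|^2\ge1/n$, we have $1\le2\sqrt\kappa\,\|w\|$. Also $\rho/m=\lambda/(1-\lambda)$. Hence
$$\Delta_m\le\big(1100\sqrt{\kappa/m}+70\lambda\kappa\big)\|w\| ,$$
which proves the theorem with $A_1=1100$. For $\lambda=4/m$ and $m\ge2400\kappa$ we have $\lambda\kappa\le\sqrt{\kappa/m}$, which gives the last assertion. ∎

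## C Proof of the Lower Bound

The hard instances have a few strong items among many weak ones. The strong items carry a constant share of $\|w\|^2$, but most of their comparisons are against weak items and reveal little.

Put $\beta=\min\{b,n\}$, $\ k=\lceil n/(2\beta^2)\rceil$ and $\theta=6\varepsilon\le1/3$. Then
$$2k\le n-2,\qquad n\le2k\beta^2,\qquad k\le2n/\beta .$$
For $\tau\in\{-1,1\}^k$ and $l\le k$, give items $2l-1$ and $2l$ the unnormalized scores $\frac34\beta(1+\theta\tau_l)$ and $\frac34\beta(1-\theta\tau_l)$. Give every other item score $1$. The strong scores lie in $[\beta/2,\beta]$, so the score ratio is at most $b$. Let $w^\tau$ be the normalized vector.

*Separation.* The sum of the unnormalized scores does not depend on $\tau$. Neither does the sum of their squares, which is at most $2k\beta^2+n\le4k\beta^2$. Writing $d_H$ for Hamming distance, we get
$$\frac{\|w^\tau-w^{\tau'}\|^2}{\|w^\tau\|^2}\ge\frac{9\theta^2}{8k}\,d_H(\tau,\tau').\tag{18}$$

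*Divergence.* Flipping one coordinate of $\tau$ changes two log-scores, each by $\log\frac{1+\theta}{1-\theta}\le3\theta$. It therefore changes the log-odds of any pair by at most $6\theta$. The Kullback–Leibler divergence between Bernoulli laws with log-odds $s$ and $s'$ is at most $\frac12(s-s')^2$ times the largest Bernoulli variance for log-odds between $s$ and $s'$.

At most $4k$ affected pairs consist of two strong items, and their variance is at most $1/4$. At most $2n$ affected pairs contain a weak item, and their variance is at most $2/\beta$. The pair $\{n-1,n\}$ is unaffected. So the divergence between the two laws of the whole sample is at most
$$18\theta^2m\mu_0\Big(k+\frac{4n}\beta\Big)\le D:=\frac{108\,\theta^2\,mn\mu_0}{\beta}.$$

*Constant confidence.* Suppose that $D\le1/50$. By Pinsker's inequality, neighboring hypotheses are within total variation distance $1/10$. Draw $\tau$ uniformly, and let $w^{\hat\tau}$ be a hypothesis nearest to the estimate $\hat w$.

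Each coordinate of $\hat\tau$ is wrong with probability at least $0.45$, so $\mathbb E\,d_H(\hat\tau,\tau)\ge0.45k$. Hence $d_H(\hat\tau,\tau)\ge k/10$ with probability at least $0.35$. On that event, (18) and $\|\hat w-w^\tau\|\ge\frac12\|w^{\hat\tau}-w^\tau\|$ give
$$\frac{\|\hat w-w^\tau\|^2}{\|w^\tau\|^2}\ge\frac{9\theta^2}{320}>\varepsilon^2 .$$
This contradicts $\delta\le1/3$. Thus $D>1/50$, which is the first claim of Theorem 3.

*High confidence.* If $b\ge\sqrt n$, then $k=1$. By (18), the two hypotheses are at relative distance greater than $2\varepsilon$. The estimator therefore yields a test between them with both error probabilities at most $\delta$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test between laws with divergence at most $D$ sum to at least $\frac12e^{-D}$ (Tsybakov, 2009, Chapter 2). So $\log(1/\delta)\le D+\log4$. Since $D>1/50$, this gives $\log(1/\delta)\le71D$, which is the second claim. ∎
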